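\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\BorelStoch}{\mathsf{BorelStoch}}
\newcommand{\cv}{\le_{\mathrm{cv}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{Every Analytic Preorder Embeds into\\ Second-Order Stochastic Dominance\\ on an Algebra of the Giry Monad}
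\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In categorical probability, \emph{second-order stochastic dominance} is defined on every algebra of a probability monad.
We determine which preorders arise in this way for the Giry monad on standard Borel spaces.
The relation is always an analytic preorder, and we construct one algebra into whose dominance relation every analytic preorder embeds.
This algebra is a convex set, and its barycenters are determined by Borel affine functions.
Nevertheless, it carries continuum many mutually singular distributions that are all mean-preserving spreads of one another.
Its dominance relation is not Borel, and it is strictly stronger than the comparison by bounded Borel concave utility functions.
None of this can happen when countably many affine functions separate points.
The algebra is built from a Borel forest of midpoint relations, by means of a normal form for measures on the forest.
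\end{abstract}

\tableofcontents

\section{Introduction}

There are two traditional ways to say that a distribution $p$ is riskier than a distribution $q$.
One asks that $p$ arise from $q$ by adding noise that preserves the mean.
The other asks that no concave utility function have a higher expectation under $p$ than under $q$.
On a compact metrizable convex set the two conditions agree, and they define a partial order, known as second-order stochastic dominance.

The first condition involves no topology.
It only requires an operation that assigns a barycenter to each distribution, and such operations are the algebras of probability monads.
The main steps towards this point of view are the following.
\begin{itemize}
	\item The equivalence of the two conditions goes back to the comparison of experiments~\cite{blackwell}. It was proved for compact metrizable convex sets by Cartier, Fell and Meyer~\cite{cfm} and by Strassen~\cite{strassen}, and brought into economics by Rothschild and Stiglitz~\cite{rs}. For tight measures on noncompact convex sets, see~\cite{winkler}.
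	\item Fritz and Perrone recognized mean-preserving spreads as \emph{partial evaluations}~\cite{fp}. For the Kantorovich monad, whose algebras are closed convex subsets of Banach spaces, one again obtains a partial order characterized by concave functions~\cite[Chapter~4]{perrone}.
	\item Fritz, Gonda, Perrone and Rischel defined second-order dominance on all algebras in an a.s.-compatibly representable Markov category with conditionals. They used the case of free algebras in their synthetic Blackwell--Sherman--Stein Theorem~\cite[Sections~4 and~5]{fgpr}.
	\item Bohinen and Perrone studied standard measures and conditioning further in terms of weakly cartesian monads~\cite{bp}.
\end{itemize}
The leading example in~\cite{fgpr} is the category $\BorelStoch$ of Markov kernels between standard Borel spaces, whose monad is the Giry monad~\cite{giry}.
Its algebras carry no topology, and the dominance relation on them is introduced there as a preorder.
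We ask \emph{which preorders it can be}.
In particular, is it always a partial order, and is it always determined by concave functions?
To our knowledge, these questions have not been considered before.

\paragraph*{Outline and results.}

We write $p \sqsubseteq q$ for second-order dominance, and $p \cv q$ for the comparison by bounded Borel concave functions.
Section~\ref{sec:dominance} collects what follows from existing theory.
Both relations are always analytic preorders.
If countably many affine functions separate the points of the algebra, then they coincide and form a Borel partial order.
In general, $p \cv q$ holds if and only if $p$ is a total variation limit of distributions dominated by $q$.
This last fact is in substance part of the theory of analytic gambling houses of Dellacherie and Meyer~\cite[Chapter~XI]{dm}.

The new material starts in Section~\ref{sec:forests}.
We show there that every Borel system of equations of the form $a = \frac12 b + \frac12 c$ which has no cycles can be realized in an algebra on a standard Borel space.
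In Section~\ref{sec:universal}, we combine this with measure-preserving actions of free groups and obtain our main result, Theorem~\ref{thm:main}.
It shows that analyticity is the only restriction.

\begin{theorem*}
	There is an algebra $A$ of the Giry monad on standard Borel spaces, whose points are separated by bounded Borel affine functions, with the following property.
	For every analytic preorder $\le$ on a standard Borel space $S$, there is a measurable family $(\kappa_s)_{s \in S}$ of mutually singular probability measures on $A$ such that
	\[
		s \le s' \quad\iff\quad \kappa_s \sqsubseteq \kappa_{s'} \quad\iff\quad \kappa_s \cv \kappa_{s'} .
	\]
\end{theorem*}

Theorem~\ref{thm:main} also computes both relations on all mixtures of the $\kappa_s$.
From this we deduce that the other two questions have negative answers.

\begin{theorem*}
	On the same algebra $A$:
	\begin{enumerate}
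		\item There are continuum many mutually singular distributions, each of which dominates all the others.
		\item There are distributions with $p \cv q$ but $p \not\sqsubseteq q$.
		\item Mutual dominance is a complete analytic equivalence relation. In particular, $\sqsubseteq$ is not Borel.
	\end{enumerate}
\end{theorem*}

\paragraph*{Outlook.}

For the synthetic theory, our results mean that no axioms valid in $\BorelStoch$ can imply that dominance is antisymmetric on all algebras.
Some hypothesis on the algebra itself is needed.
The Blackwell--Sherman--Stein Theorem~\cite[Theorem~5.13]{fgpr} is unaffected, since free algebras fall under the classical case.
We do not know an intrinsic description of the algebras on which $\sqsubseteq$ and $\cv$ coincide.

\section{Second-Order Dominance on Giry Algebras}\label{sec:dominance}

\subsection{Definitions and Basic Theory}

For a standard Borel space $X$, let $PX$ be the standard Borel space of probability measures on $X$, and let $E \colon PPX \to PX$ be the averaging map.
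We write $\mu(f)$ for $\int f \, d\mu$.
For a Markov kernel $t$, we write $t_x$ for its value at $x$, and $t\mu \coloneqq \int t_x \, \mu(dx)$.
All spaces of finite or finite signed measures carry the $\sigma$-algebra generated by the evaluations on Borel sets.

A subset of a standard Borel space is \emph{analytic} if it is the image of a standard Borel space under a Borel map.
We use the following facts, for which we refer to~\cite{kechris}.
\begin{enumerate}[label=(D\arabic*)]
	\item\label{D:LS} An injective Borel map has a Borel image and a Borel inverse (Lusin--Souslin, 15.2).
	\item\label{D:LN} A Borel subset of $X \times Y$ with countable sections over $X$ has a Borel projection to $X$, and is a countable disjoint union of graphs of Borel partial functions (Lusin--Novikov, 18.10).
	\item\label{D:JvN} Analytic sets are universally measurable (21.10), and a Borel subset of $X \times Y$ has a universally measurable selection over its projection to $X$ (Jankov--von Neumann, 18.1). Hence a probability measure concentrated on the image of a Borel map lifts along that map.
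\end{enumerate}

\begin{definition}
	An \emph{algebra} is a standard Borel space $A$ with a Borel map $e \colon PA \to A$ such that $e(\delta_a) = a$ and $e(Er) = e(e_* r)$ for all $a \in A$ and $r \in PPA$.

	A bounded Borel function $u \colon A \to \R$ is \emph{concave} if $\mu(u) \le u(e(\mu))$ for all $\mu \in PA$, and \emph{affine} if equality always holds.
	The algebra is \emph{affinely separated} if the affine functions separate its points.
\end{definition}

The affine functions identify an affinely separated algebra with a convex subset of a product of compact intervals.
Under this identification, $e$ is the coordinatewise expectation.

\begin{definition}[{\cite[Proposition~4.5 and Definition~4.6]{fgpr}}]\label{def:dominance}
	A \emph{dilation} is a Markov kernel $t \colon A \to A$ with $e(t_a) = a$ for all $a$.
	For $p,q \in PA$, we write $p \sqsubseteq q$ and say that $q$ \emph{dominates} $p$ if the following equivalent conditions hold:
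	\begin{enumerate}[label=(\roman*)]
		\item\label{it:pev} There is $r \in PPA$ with $Er = p$ and $e_* r = q$.
		\item\label{it:dil} There is a dilation $t$ with $tq = p$.
	\end{enumerate}
\end{definition}

In~\cite{fgpr}, the equation $e(t_a) = a$ is required only $q$-almost surely.
This gives the same relation, since one can put $t_a \coloneqq \delta_a$ on the exceptional set.

The algebra law gives $e(t\mu) = e(\mu)$ for every dilation $t$.
Hence dilations compose, and $\sqsubseteq$ is a preorder.
Condition~\ref{it:pev} shows that $\sqsubseteq$ is an analytic and convex subset of $PA \times PA$.

\begin{definition}
	We write $p \cv q$ if $p(u) \le q(u)$ for every concave $u$.
\end{definition}

Integrating $t_a(u) \le u(a)$ shows that $p \sqsubseteq q$ implies $p \cv q$.

\subsection{The Classical Case}

\begin{lemma}\label{lem:antisym}
	Suppose that $q$ is concentrated on a Borel set $D \subseteq A$ whose points are separated by countably many affine functions.
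	Then $p \sqsubseteq q \sqsubseteq p$ implies $p = q$.
\end{lemma}
\begin{proof}
	Let $(h_n)$ be these functions, and let $t$ be a dilation with $tp = q$.
	Each $-h_n^2$ is concave, so $p(h_n^2) = q(h_n^2)$.
	The difference $q(h_n^2) - p(h_n^2)$ is the $p$-average of the variance of $h_n$ under $t_a$.
	Thus for $p$-almost all $a$, the measure $t_a$ is concentrated on $D$ and makes every $h_n$ almost surely constant.
	It is therefore a Dirac measure, and $e(t_a) = a$ forces $t_a = \delta_a$.
\end{proof}

\begin{proposition}\label{prop:classical}
	If countably many affine functions separate the points of $A$, then $\sqsubseteq$ and $\cv$ coincide and form a Borel partial order.
\end{proposition}
\begin{proof}
	After rescaling, these functions define a Borel injection $h$ of $A$ into the cube $Q = [-1,1]^\N$, and $h(e(\mu))$ is the barycenter of $h_*\mu$.
	The theorem of~\cite{cfm,strassen} states that two measures $p',q' \in PQ$ satisfy $p'(v) \le q'(v)$ for all continuous concave $v$ if and only if $p' = t'q'$ for a kernel $t'$ such that each $t'_x$ has barycenter $x$.

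	If $p \cv q$, then these inequalities hold for $h_*p$ and $h_*q$.
	If they hold, then $t'_x$ is concentrated on the Borel set $h(A)$ for $h_*q$-almost all $x$, which gives $p \sqsubseteq q$.
	So both relations are the preimage of a closed subset of $PQ \times PQ$.
	Antisymmetry follows from Lemma~\ref{lem:antisym}.
\end{proof}

\begin{example}
	Proposition~\ref{prop:classical} applies to closed bounded convex subsets of separable Banach spaces.
	It also applies to every free algebra $(P\Theta, E)$, by evaluating measures on a countable algebra of sets that generates the $\sigma$-algebra of $\Theta$.
\end{example}

\subsection{Concave Functions and Approximate Dominance}

We next relate $\sqsubseteq$ and $\cv$ on an arbitrary algebra.
The fibers of $e$ form an analytic gambling house, and the arguments of this subsection are those of Dellacherie, Meyer and Mokobodzki for such houses~\cite[Chapter~XI]{dm}.
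We claim no novelty for them, and give proofs in order to have the exact statement that we need.
Let $\dtv(p,p') \coloneqq \sup_B |p(B) - p'(B)|$.

\begin{lemma}\label{lem:separation}
	Let $p \in PX$, and let $C \subseteq PX$ be a nonempty analytic set which contains the average of every probability measure concentrated on $C$.
	Put $d \coloneqq \inf_{c \in C} \dtv(p,c)$.
	Then for every $\varepsilon > 0$, there is a Borel function $f \colon X \to [0,1]$ with $p(f) - c(f) \ge d - \varepsilon$ for all $c \in C$.
\end{lemma}
\begin{proof}
	We may take $X$ to be compact metrizable.
	Put $I(\emptyset) \coloneqq 0$, and for nonempty $H \subseteq PX$ put
	\[
		I(H) \coloneqq \inf_f \, \sup_{c \in H} \, \bigl( 1 + c(f) - p(f) \bigr),
	\]
	where $f$ ranges over the Borel functions $X \to [0,1]$.
	Clearly $I$ is monotone.

	Let $H_n$ increase to $H$, and let $b > \sup_n I(H_n)$.
	Choose $f_n$ with $1 + c(f_n) - p(f_n) \le b$ on $H_n$.
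	By weak compactness in $L^2(p)$ and Mazur's lemma, there are convex combinations $g_n$ of $f_n, f_{n+1}, \dots$ that converge $p$-almost surely.
	By Fatou's lemma, the function $\liminf_n g_n$ witnesses $I(H) \le b$.
	So $I$ is continuous along increasing unions.

	Let now $L \ne \emptyset$ be compact, with closed convex hull $L'$.
	Each element of $L'$ is the average of a probability measure on $L$, and therefore
	\begin{equation}\label{eq:compact}
		I(L) \ge \sup_{c \in L'} \bigl( 1 - \dtv(p,c) \bigr).
	\end{equation}
	By the minimax theorem, the right-hand side is what one obtains by restricting the infimum in $I(L)$ to continuous $f$.
	So~\eqref{eq:compact} is an equality, and continuous functions suffice to compute $I(L)$.
	In particular, if $I(L) < b$, then $I < b$ on some open neighborhood of $L$.

	These properties say that $I$ is a capacity.
	By Choquet's theorem~\cite[30.13]{kechris}, $I(C)$ is the supremum of $I(L)$ over the compact sets $L \subseteq C$.
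	For these we have $L' \subseteq C$, and hence $I(C) \le 1 - d$.
\end{proof}

\begin{proposition}\label{prop:duality}
	For every algebra $A$ and all $p,q \in PA$,
	\begin{equation}\label{eq:duality}
		\inf_{p' \sqsubseteq q} \dtv(p,p') \;=\; \sup_{u} \, \bigl( p(u) - q(u) \bigr),
	\end{equation}
	where $u$ ranges over the concave functions $A \to [0,1]$.
	In particular, $p \cv q$ holds if and only if the left-hand side vanishes, and $\cv$ is analytic.
\end{proposition}
\begin{proof}
	For $p' \sqsubseteq q$ we have $p(u) - q(u) \le p(u) - p'(u) \le \dtv(p,p')$, which proves one inequality.

	For the other, let $d$ be the left-hand side and let $\varepsilon > 0$.
	The set of all $p' \sqsubseteq q$ is the image under $E$ of the Borel set $\{ r \mid e_* r = q\}$.
	It is therefore analytic, and it is closed under averages by~\ref{D:JvN}.
	Lemma~\ref{lem:separation} provides a Borel function $f \colon A \to [0,1]$ with
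	\begin{equation}\label{eq:f}
		p'(f) \le p(f) - d + \varepsilon \qquad \text{for all } p' \sqsubseteq q.
	\end{equation}
	We replace $f$ by a concave function in two steps.

	First, for Borel $g \colon A \to [0,1]$, put $\hat g(a) \coloneqq \sup \{ \nu(g) \mid e(\nu) = a \} \ge g(a)$.
	The set $\{(a,c) \in A \times [0,1] \mid c < \hat g(a)\}$ is analytic.
	Selecting nearly optimal measures $\nu$ by~\ref{D:JvN}, and making the selection Borel off a $\mu$-null set, we obtain for every $\mu \in PA$ that
	\begin{equation}\label{eq:envelope}
		\mu(\hat g) \,=\, \sup_{\mu' \sqsubseteq \mu} \mu'(g) \,\le\, \hat g(e(\mu)).
	\end{equation}
	The inequality holds because $\mu' \sqsubseteq \mu$ implies $e(\mu') = e(\mu)$.

	Second, choose a Borel function $w$ with $\hat f \le w \le 1$ and $q(w) = q(\hat f)$.
	Call an analytic set $H \subseteq A \times [0,1]$ \emph{small} if $(\mu \otimes \Leb)(H) \le w(e(\mu))$ for all $\mu$.
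	In any analytic family of sets, the indices of the small members form a coanalytic set~\cite[29.26]{kechris}.
	For such a property, the first reflection theorem~\cite[35.10]{kechris} states that every small analytic set is contained in a small Borel set.

	Start with $f_0 \coloneqq f$, and suppose that $f_n$ is Borel with $\hat f_n \le w$.
	By~\eqref{eq:envelope}, the set $\{(a,c) \mid c < \hat f_n(a)\}$ is small.
	Let $f_{n+1}(a)$ be the Lebesgue measure of the section at $a$ of a small Borel superset.
	Then $f_{n+1}$ is Borel, and $\hat f_n \le f_{n+1} \le \hat f_{n+1} \le w$.
	The increasing limit $u \coloneqq \sup_n f_n$ is Borel, and it is concave because $\mu(f_n) \le \hat f_n(e(\mu)) \le u(e(\mu))$.
	Since $f \le u \le w$, we conclude from~\eqref{eq:f} and~\eqref{eq:envelope} that
	\[
		p(u) - q(u) \,\ge\, p(f) - q(\hat f) \,\ge\, d - \varepsilon . \qedhere
	\]
\end{proof}

\section{Algebras from Forests}\label{sec:forests}

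\subsection{Splitting Forests}

We want to construct algebras in which prescribed points are the midpoints of prescribed pairs.
It is easy to impose such equations on a space of measures.
The difficulty is to ensure that the quotient is a standard Borel space, and this is where we use the absence of cycles.

\begin{definition}\label{def:forest}
	A \emph{splitting forest} consists of standard Borel spaces $X$ of \emph{points} and $T$ of \emph{triples}, together with Borel maps $v_{-1}, v_0, v_1 \colon T \to X$, such that the following multigraph has no cycles, and in particular no double edges.
	Its vertex set is $X \sqcup T$, and for each pair $(\tau,i)$ it has one edge joining $\tau$ to $v_i(\tau)$.

	We call $v_0(\tau)$ the \emph{midpoint} of $\tau$, and $v_{-1}(\tau)$ and $v_1(\tau)$ its \emph{endpoints}.
\end{definition}

\begin{example}\label{ex:binary}
	Let $X = T$ be the set of binary sequences that are not eventually periodic.
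	Put $v_0(x) = x$, $v_{-1}(x) = 0x$ and $v_1(x) = 1x$, where a digit is prepended in the last two cases.
	Contracting the edges $(\tau,0)$ leaves the graph of the shift map, which has no cycles on $X$.
	So this is a splitting forest.
\end{example}

We fix a splitting forest for the rest of this section.

\begin{notation}
	For $o \in X$, the \emph{component} $[o]$ is the set of points connected to $o$.
	Each $x \in [o]$ is reached by a unique path
	\begin{equation}\label{eq:path}
		o = x_0, \ \tau_1, \ x_1, \ \dots, \ \tau_d, \ x_d = x
	\end{equation}
	without backtracking, and we call $d$ the \emph{distance} from $o$ to $x$.
	We say that $x$ is a \emph{descendant} of $o$ if $x_{n-1} = v_0(\tau_n)$ for all $n = 1, \dots, d$.
	For $n \ge 1$, the set of triples that occur as $\tau_n$ on some path from $o$ is denoted by $T_n(o)$.
\end{notation}

The paths form a Borel set, and each path is determined by its two ends.
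By~\ref{D:LS}, the relation $x \in [o]$ is therefore Borel, and all entries of~\eqref{eq:path} are Borel functions of $(o,x)$.
Consequently, being a descendant and the relation $\tau \in T_n(o)$ are Borel as well.

Deleting a triple $\tau$ cuts its component into three pieces.
Let $h_\tau \colon X \to \{-1,0,1\}$ take the value $i$ on the piece containing $v_i(\tau)$, and the value $0$ on all other components.
For $x \in [o]$, we have $h_\tau(x) \ne h_\tau(o)$ exactly when $\tau$ lies on the path~\eqref{eq:path}.
Hence for a Borel set $B \subseteq T_1(o) \cup \dots \cup T_n(o)$, the formula
\begin{equation}
	h_{o,B} \coloneqq 1_{[o]} \cdot \sum_{\tau \in B} \bigl( h_\tau - h_\tau(o) \bigr)
\end{equation}
defines a Borel function bounded by $2n$.
The class of sets $B$ allowed here, as $n$ varies, depends only on $[o]$.
For $o' \in [o]$ we have
\begin{equation}\label{eq:cocycle}
	h_{o',B} = h_{o,B} + h_{o',B}(o) \cdot 1_{[o]} .
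\end{equation}
This is a weighted form of the familiar cocycle which assigns to two vertices of a tree the path between them.

Let $\cH$ be the family of all the functions $1_{[o]}$ and $h_{o,B}$.

\begin{lemma}\label{lem:harmonic}
	For all $h \in \cH$ and $\tau \in T$, we have
	\[
		h(v_0(\tau)) = \tfrac12 \, h(v_{-1}(\tau)) + \tfrac12 \, h(v_1(\tau)).
	\]
\end{lemma}
\begin{proof}
	The equation holds for $h_\tau$.
	The functions $1_{[o]}$, and the functions $h_{\tau'}$ with $\tau' \ne \tau$, are constant on the three points of $\tau$.
	The claim follows by summation.
\end{proof}

Let $M$ be the standard Borel space of subprobability measures on $X$.
For $\mu,\mu' \in M$, we write
\[
	\mu \sim \mu' \quad :\Longleftrightarrow \quad \mu(h) = \mu'(h) \ \text{ for all } h \in \cH .
\]
The algebra will be $M/{\sim}$, and our task is to select a representative of each class in a Borel way.

To describe the classes, define the \emph{data of $\mu$ at $o$} to be the number $\mu([o])$ together with the finite signed measures
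\begin{equation}
	\phi_{o,n}(\mu)(B) \coloneqq \mu\bigl( h_{o,\,B \cap T_n(o)} \bigr), \qquad n \ge 1,
\end{equation}
on $T$.
These are Borel functions of $(o,\mu)$, and they involve only the restriction of $\mu$ to $[o]$.
By~\eqref{eq:cocycle}, the data at $o$ determine the data at every other point of $[o]$.
So $\mu \sim \mu'$ holds as soon as the data agree at one point of each component.

\subsection{Normal Forms Relative to a Root}

We first select a representative on a single component in which a root $o$ is given.
The idea is to move as little mass away from the root as the data allow.

\begin{proposition}\label{prop:normal}
	There is a Borel map $X \times M \to M$, written $(o,\mu) \mapsto \rho_o(\mu)$, such that:
	\begin{enumerate}[label=(\roman*)]
		\item $\rho_o(\mu)$ is concentrated on $[o]$ and has the same data at $o$ as $\mu$.
		\item $\rho_o(\mu)$ depends on $\mu$ only through its data at $o$.
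		\item $\rho_o(\delta_o) = \delta_o$.
	\end{enumerate}
\end{proposition}
\begin{proof}
	Fix $o$ and $\mu$, and write $m \coloneqq \mu([o])$ and $T_n \coloneqq T_n(o)$.
	We divide the proof into three steps.

	\emph{Step 1: measures as flows.}
	A triple $\tau \in T_n$ has one \emph{inner} point, at distance $n-1$ from $o$, and two points $y(\tau)$ and $z(\tau)$ at distance $n$.
	We name the latter as follows.
	\begin{itemize}
		\item If the inner point is the midpoint, we call $\tau$ \emph{forward}, and put $y(\tau) \coloneqq v_1(\tau)$ and $z(\tau) \coloneqq v_{-1}(\tau)$.
		\item Otherwise we call $\tau$ \emph{backward}, put $y(\tau) \coloneqq v_0(\tau)$, and let $z(\tau)$ be the remaining endpoint.
	\end{itemize}
	Every point at distance $n \ge 1$ is of the form $y(\tau)$ or $z(\tau)$ for exactly one $\tau \in T_n$.

	For Borel $B \subseteq T_n$, let $Y_n(B)$ be the $\mu$-measure of the set of points whose path from $o$ meets $y(B)$.
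	Define $Z_n(B)$ in the same way from $z(B)$, and put $G_n \coloneqq Y_n + Z_n$.
	Let $\psi_n$ be $\phi_{o,n}(\mu)$ with the sign reversed on those triples whose inner point is $v_1(\tau)$.
	Reading off the values of $h_\tau - h_\tau(o)$ gives
	\begin{equation}\label{eq:psi}
		\psi_n =
		\begin{cases}
			Y_n - Z_n & \text{on forward triples,} \\
			Y_n + 2 Z_n & \text{on backward triples.}
		\end{cases}
	\end{equation}

	For a measure $G$ on $T_{n+1}$, define a measure $G^y$ on $T_n$ by letting $G^y(B)$ be the $G$-measure of the set of triples with inner point in $y(B)$.
	Define $G^z$ likewise.
	Then
	\begin{equation}\label{eq:flow}
		Y_n \ge G_{n+1}^y, \qquad Z_n \ge G_{n+1}^z, \qquad G_1(T_1) \le m, \qquad G_n(T_n) \to 0 .
	\end{equation}

	Conversely, any positive measures $Y_n$ and $Z_n$ on $T_n$ which satisfy~\eqref{eq:flow}, with $G_n = Y_n + Z_n$, arise in this way from a measure of mass $m$ on $[o]$, namely
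	\begin{equation}\label{eq:reconstruct}
		\bigl( m - G_1(T_1) \bigr) \, \delta_o + \sum_{n \ge 1} \Bigl( y_* \bigl( Y_n - G_{n+1}^y \bigr) + z_* \bigl( Z_n - G_{n+1}^z \bigr) \Bigr).
	\end{equation}
	Indeed, let $B \subseteq T_n$ and $N \ge n$, and consider the points at distance at most $N$ whose path meets $y(B)$.
	By telescoping, \eqref{eq:reconstruct} gives them the mass $Y_n(B) - G_{N+1}(B')$, where $B'$ is the set of triples in $T_{N+1}$ reached through $y(B)$.
	This tends to $Y_n(B)$ as $N \to \infty$.
	The same computation applies to $Z_n$ and to the total mass.

	\emph{Step 2: the least flow with the given data.}
	For a finite positive measure $G$ on $T_{n+1}$, define a measure on $T_n$ by
	\begin{equation}
		\Psi_n(G) \coloneqq
		\begin{cases}
			(2G^y - \psi_n) \vee (2G^z + \psi_n) & \text{on forward triples,} \\[2pt]
			\tfrac12 (\psi_n + G^y) & \text{on backward triples,}
		\end{cases}
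	\end{equation}
	where $\vee$ is the supremum of signed measures.
	The result is positive: on forward triples it is at least $G^y + G^z$, and on backward triples we have $\psi_n \ge 0$.
	The map $\Psi_n$ is monotone, and continuous in total variation.
	Substituting~\eqref{eq:psi} and using the first two inequalities of~\eqref{eq:flow}, we find $\Psi_n(G_{n+1}) \le G_n$.

	Now put
	\[
		G_n^{(0)} \coloneqq 0, \qquad G_n^{(k+1)} \coloneqq \Psi_n\bigl( G_{n+1}^{(k)} \bigr).
	\]
	By induction on $k$, these measures increase with $k$ and are bounded by $G_n$.
	They therefore converge in total variation to measures $\bar G_n$ with
	\begin{equation}\label{eq:fixed}
		\bar G_n \le G_n, \qquad \bar G_n = \Psi_n(\bar G_{n+1}).
	\end{equation}
	Let $\bar Y_n$ and $\bar Z_n$ be the unique signed measures that have sum $\bar G_n$ and satisfy~\eqref{eq:psi} in place of $Y_n$ and $Z_n$.
	On forward triples, \eqref{eq:fixed} gives
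	\[
		\bar Y_n = \tfrac12 (\bar G_n + \psi_n) \ge \bar G_{n+1}^y, \qquad
		\bar Z_n = \tfrac12 (\bar G_n - \psi_n) \ge \bar G_{n+1}^z .
	\]
	On backward triples, it gives
	\[
		\bar Y_n = 2 \bar G_n - \psi_n = \bar G_{n+1}^y, \qquad
		\bar Z_n = \psi_n - \bar G_n \ge \psi_n - G_n = Z_n \ge \bar G_{n+1}^z .
	\]
	So $\bar Y_n$ and $\bar Z_n$ are positive and satisfy the first two conditions of~\eqref{eq:flow}.
	The last two conditions follow from $\bar G_n \le G_n$.

	Let $\rho_o(\mu)$ be the measure~\eqref{eq:reconstruct} formed from $\bar Y_n$ and $\bar Z_n$.
	Property~(i) holds by Step~1.
	Property~(ii) holds because the construction uses only $m$ and the $\psi_n$, with the $G_n$ serving merely as bounds.
	For $\mu = \delta_o$ all the $G_n$ vanish, which gives~(iii).

	\emph{Step 3: measurability.}
	We regard all of the above as measures on the fixed spaces $T$ and $X$.
	The construction uses linear combinations, limits, the operation $\vee$, and restrictions and pushforwards with respect to sets and maps that are jointly Borel in $o$.
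	Each of these operations is Borel.
	For $\vee$, this follows from the formula
	\[
		(\alpha \vee \beta)(B) = \sup_C \, \bigl( \alpha(B \cap C) + \beta(B \setminus C) \bigr),
	\]
	in which $C$ ranges over a countable generating algebra.
\end{proof}

\subsection{Choosing the Roots}

In general there is no Borel set that contains exactly one point of each component.
In Example~\ref{ex:binary}, such a set would contradict the invariance of coin-tossing measure under changes of finitely many digits.
We therefore let the measure choose the root.

The idea is that of the centroid of a weighted tree, which has a similar use in Adams' work on treed equivalence relations~\cite{adams}.
The centroid of $\mu$ itself is not suitable, since it is not invariant under $\sim$.

\begin{definition}
	A point $x$ is a \emph{center} of $\mu \in M$ if $m \coloneqq \mu([x])$ is positive and
	\begin{equation}\label{eq:center}
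		\bigl| \mu(h_\tau) - m \, h_\tau(x) \bigr| \le \frac{m}{2} \qquad \text{for all } \tau \in T_1(x).
	\end{equation}
\end{definition}

The expression inside the absolute value is $\phi_{x,1}(\mu)(\{\tau\})$.
Hence equivalent measures have the same centers.
Moreover, for $m > 0$ only finitely many $\tau$ can violate~\eqref{eq:center}, so that being a center is a Borel condition on $(x,\mu)$ by~\ref{D:LN}.

\begin{lemma}\label{lem:centers}
	Every component of positive $\mu$-measure contains at least one center of $\mu$, and only finitely many.
	The only center of $\delta_o$ is $o$.
\end{lemma}
\begin{proof}
	Suppose that $m \coloneqq \mu([o]) > 0$.
	Call a triple \emph{heavy} if the points whose path from $o$ passes through it have measure at least $m/4$.
	Each $T_n(o)$ contains at most four heavy triples, and none if $n$ is large.
	So there are only finitely many.
	Since $|h_\tau - h_\tau(o)| \le 2$, every triple $\tau$ of this component with
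	\begin{equation}\label{eq:heavy}
		\bigl| \mu(h_\tau) - m \, h_\tau(o) \bigr| \ge \frac{m}{2}
	\end{equation}
	is heavy.

	Let $x \ne o$ be a center in $[o]$, and let $\tau$ be the last triple on the path from $o$ to $x$.
	Then $|h_\tau(x) - h_\tau(o)| \ge 1$, so~\eqref{eq:center} implies~\eqref{eq:heavy}.
	Hence every center other than $o$ is a point of a heavy triple.
	This proves finiteness.
	It also shows that $\delta_o$ has no center other than $o$.

	To find a center, start at $x_0 \coloneqq o$.
	If $x_k$ is not a center, choose a triple $\tau$ that violates~\eqref{eq:center} at $x_k$.
	Since $\mu(h_\tau)/m \in [-1,1]$, there is a point $x_{k+1}$ of $\tau$ at which the inequality for $\tau$ holds.
	Then $x_{k+1} \ne x_k$, and the next triple chosen differs from $\tau$.
	So the walk does not backtrack.
	Hence $h_\tau(x_k) = h_\tau(o)$, and $\tau$ satisfies~\eqref{eq:heavy}.
	The walk thus uses distinct heavy triples, and it has to stop at a center.
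\end{proof}

\subsection{The Algebra of a Splitting Forest}

We can now assemble the algebra.

\begin{theorem}\label{thm:forest}
	For every splitting forest, there are an affinely separated algebra $(A,e)$ and a Borel injection $j \colon X \to A$ such that:
	\begin{enumerate}[label=(\roman*)]
		\item\label{it:mid} For every triple $\tau$,
		\[
			e\bigl( \tfrac12 \delta_{j(v_{-1}(\tau))} + \tfrac12 \delta_{j(v_1(\tau))} \bigr) = j(v_0(\tau)).
		\]
		\item\label{it:desc} If $\nu \in PA$ satisfies $e(\nu) = j(o)$, then the set of all $j(x)$ such that $x$ is not a descendant of $o$ is $\nu$-null.
	\end{enumerate}
\end{theorem}
\begin{proof}
	Fix a Borel linear order on $X$.
	Let $C(\mu)$ consist of the least center of $\mu$ in each component of positive measure, which exists by Lemma~\ref{lem:centers}.
	Each $\mu$ has only countably many centers.
	So by~\ref{D:LN}, the relation $o \in C(\mu)$ is Borel, and so is the map
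	\[
		\sigma \colon M \to M, \qquad \sigma(\mu) \coloneqq \sum_{o \in C(\mu)} \rho_o(\mu).
	\]
	On a component of positive measure, $\sigma(\mu)$ and $\mu$ have the same data by Proposition~\ref{prop:normal}.
	On any other component they both vanish.
	Hence $\sigma(\mu) \sim \mu$.
	Both $C(\mu)$ and $\rho_o(\mu)$ depend only on the class of $\mu$, so that $\mu \sim \mu'$ implies $\sigma(\mu) = \sigma(\mu')$.
	The Borel set
	\[
		A \coloneqq \{ \mu \in M \mid \sigma(\mu) = \mu \}
	\]
	therefore meets each class exactly once.
	It contains every $\delta_x$, and we put $j(x) \coloneqq \delta_x$.

	Define the Borel map
	\[
		e \colon PA \to A, \qquad e(\nu) \coloneqq \sigma \Bigl( \int_A a \; \nu(da) \Bigr).
	\]
	For $h \in \cH$, let $\tilde h(a) \coloneqq a(h)$.
	These bounded Borel functions separate the points of $A$, and they satisfy $\tilde h(e(\nu)) = \nu(\tilde h)$.
	In particular,
	\[
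		\tilde h(e(\delta_a)) = \tilde h(a), \qquad \tilde h(e(Er)) = (Er)(\tilde h) = \tilde h(e(e_* r)).
	\]
	So $(A,e)$ is an algebra, and it is affinely separated.
	Property~\ref{it:mid} follows from Lemma~\ref{lem:harmonic}.

	For~\ref{it:desc}, put $\mu \coloneqq \int a \, \nu(da)$, so that $\mu \sim \delta_o$.
	Then $\mu([o]) = 1$, and all $\phi_{o,n}(\mu)$ vanish.
	By~\eqref{eq:psi}, the positive measures $Y_n$ and $Z_n$ vanish on backward triples.
	This says that $\mu$-almost every point is a descendant of $o$.
	The claim follows because $\nu(j(B)) \le \mu(B)$ for every Borel set $B \subseteq X$.
\end{proof}

\begin{example}\label{ex:binary2}
	For the forest of Example~\ref{ex:binary}, let $p$ be the image under $j$ of coin-tossing measure.
	Let $t$ prepend a fair random digit on $j(X)$, and act as the identity elsewhere.
	By Theorem~\ref{thm:forest}\ref{it:mid}, this is a dilation, and clearly $tp = p$.
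	The resulting Markov chain is a stationary martingale that moves at every step.

	This already contradicts antisymmetry.
	Write $p = p_0 + p_1$ according to the first digit, and put $q \coloneqq t p_0 + p_1$.
	Since $\sqsubseteq$ is convex, applying $t$ to one summand at a time gives
	\[
		p = t p_0 + t p_1 \;\sqsubseteq\; t p_0 + p_1 = q \;\sqsubseteq\; p_0 + p_1 = p .
	\]
	But $q \ne p$, because the first digit is $0$ with probability $1/4$ under $q$.
	The variance argument of Lemma~\ref{lem:antisym} detects nothing here, since each $\tilde h$ with $h \in \cH$ vanishes $p$-almost surely.
\end{example}

\section{Universality of Second-Order Dominance}\label{sec:universal}

\subsection{The Embedding Theorem}

A preorder may have many cycles, while a splitting forest has none.
We remove the cycles by attaching to each element a uniformly distributed label in a compact group.

\begin{lemma}\label{lem:free}
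	For every standard Borel space $L$, there are a compact metrizable group $K$ and a Borel map $\gamma \colon L \to K$ whose values freely generate a free group.
\end{lemma}
\begin{proof}
	This is well known.
	We may assume $L \subseteq \{0,1\}^\N$.
	The free group on $\{0,1\}^n$ is countable and residually finite, so it embeds in a countable product $K_n$ of finite groups.
	Put $K \coloneqq \prod_n K_n$, and let the $n$-th coordinate of $\gamma(l)$ be the generator given by the first $n$ digits of $l$.
	A nonempty reduced word in the $\gamma(l)$ remains reduced in the $n$-th coordinate for large $n$, and is therefore not the identity.
\end{proof}

\begin{theorem}\label{thm:main}
	There is an affinely separated algebra $A$ with the following property.
	For every analytic preorder $\le$ on a standard Borel space $S$, there is a Markov kernel $\kappa \colon S \to A$, whose values are concentrated on pairwise disjoint Borel sets, such that for all $\alpha,\beta \in PS$ and $s,s' \in S$:
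	\begin{enumerate}[label=(\roman*)]
		\item\label{it:a} $\kappa\alpha \sqsubseteq \kappa\beta$ if and only if $\alpha$ and $\beta$ have a coupling concentrated on $\le$.
		\item\label{it:b} $\kappa\alpha \cv \kappa\beta$ if and only if $\alpha(g) \le \beta(g)$ for every bounded Borel order-preserving $g \colon S \to \R$.
		\item\label{it:c} Each of $\kappa_s \sqsubseteq \kappa_{s'}$ and $\kappa_s \cv \kappa_{s'}$ is equivalent to $s \le s'$.
	\end{enumerate}
\end{theorem}

In other words, $\kappa$ turns the two usual definitions of \emph{first}-order dominance on $S$ into the two definitions of second-order dominance on $A$.

\begin{proof}
	We begin with the standard construction of a universal analytic preorder (compare~\cite{lr}).
	Let $\cN \coloneqq \N^\N$.
	There is an analytic set $V \subseteq \cN \times \cN^2$ whose sections $V_z$ include all analytic subsets of $\cN^2$~\cite[Section~26.A]{kechris}.
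	On $U \coloneqq \cN \times \cN$, let $(z,s) \le (z',s')$ mean that $z = z'$ and that $(s,s')$ lies in the reflexive transitive closure of $V_z$.
	This is an analytic preorder.
	Every analytic preorder on a standard Borel space is Borel isomorphic to its restriction to a Borel subset of $U$.
	So it suffices to treat Borel subsets $S \subseteq U$.

	Choose a standard Borel space $W$ and Borel maps $b,c \colon W \to U$ such that the pairs $(b(w),c(w))$ are exactly the pairs $(s,s')$ in $U$ with $s \le s'$.
	By Lemma~\ref{lem:free}, choose free generators $\gamma_{w,i}$ in a compact metrizable group $K$, depending in a Borel way on $(w,i) \in W \times \{-1,0,1\}$.
	Put $X \coloneqq U \times K$ and $T \coloneqq W \times K$, with
	\begin{equation}\label{eq:triples}
		v_0(w,k) \coloneqq \bigl( c(w), \, \gamma_{w,0} \, k \bigr), \qquad
		v_{\pm 1}(w,k) \coloneqq \bigl( b(w), \, \gamma_{w,\pm 1} \, k \bigr).
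	\end{equation}

	To see that this is a splitting forest, give the $i$-th edge of the triple $(w,k)$ the label $(w,i)$.
	Distinct edges at a triple have distinct labels.
	The same holds at a point, because the point and the label determine $k$.
	Crossing an edge multiplies the $K$-coordinate on the left by the corresponding generator or by its inverse.
	A cycle would therefore give a nonempty reduced word that equals the identity, which is impossible.

	By reflexivity and transitivity of $\le$, we also have
	\begin{equation}\label{eq:descendant}
		(s,k) \text{ is a descendant of } (s',k') \quad \Longrightarrow \quad s \le s' .
	\end{equation}

	Let $A$ and $j$ be given by Theorem~\ref{thm:forest}, and let $\lambda$ be the Haar probability measure on $K$.
	For a Borel set $S \subseteq U$ and $s \in S$, put
	\[
		\kappa_s \coloneqq j_* (\delta_s \otimes \lambda).
	\]
	These measures are concentrated on the disjoint Borel sets $j(\{s\} \times K)$.
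	We verify the three claims in turn.

	\begin{enumerate}
		\item[\ref{it:a}]
		Suppose that a coupling concentrated on $\le$ is given.
		By~\ref{D:JvN}, it lifts to a measure $\pi \in PW$ with $b_* \pi = \alpha$ and $c_* \pi = \beta$.
		Let the triple $\tau$ be distributed according to $\pi \otimes \lambda$.
		By~\eqref{eq:triples} and the invariance of $\lambda$, the point $v_0(\tau)$ has distribution $\beta \otimes \lambda$, and each of $v_{\pm1}(\tau)$ has distribution $\alpha \otimes \lambda$.
		Let $r \in PPA$ be the distribution of
		\[
			\tfrac12 \delta_{j(v_{-1}(\tau))} + \tfrac12 \delta_{j(v_1(\tau))} .
		\]
		Then $Er = \kappa\alpha$, and $e_* r = \kappa\beta$ by Theorem~\ref{thm:forest}\ref{it:mid}.
		So $\kappa\alpha \sqsubseteq \kappa\beta$.

		Conversely, let $t$ be a dilation that takes $\kappa\beta$ to $\kappa\alpha$.
		Draw $a'$ from $\kappa\beta$, and then $a$ from $t_{a'}$.
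		Almost surely we have $a = j(s,k)$ and $a' = j(s',k')$, where $s$ and $s'$ have distributions $\alpha$ and $\beta$.
		By Theorem~\ref{thm:forest}\ref{it:desc} and~\eqref{eq:descendant}, we have $s \le s'$ almost surely.

		\item[\ref{it:b}]
		If $u$ is concave, then $g(s) \coloneqq \kappa_s(u)$ is bounded and Borel, and it preserves the order by~\ref{it:a}.
		Since $(\kappa\alpha)(u) = \alpha(g)$ and $(\kappa\beta)(u) = \beta(g)$, this proves the ``if'' part.

		Conversely, suppose that $\kappa\alpha \cv \kappa\beta$, and let $g \colon S \to [0,1]$ be Borel and order-preserving.
		Define a Borel function $f \colon A \to [0,1]$ by $f(j(s,k)) \coloneqq g(s)$ for $s \in S$, and $f \coloneqq 0$ outside $j(S \times K)$.
		By Theorem~\ref{thm:forest}\ref{it:desc} and~\eqref{eq:descendant}, every dilation $t$ satisfies $t_a(f) \le f(a)$ for $a \in j(S \times K)$.
		Hence $p'(f) \le \beta(g)$ for all $p' \sqsubseteq \kappa\beta$.
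		By Proposition~\ref{prop:duality}, $\kappa\alpha$ is a total variation limit of such measures $p'$, and so $\alpha(g) = (\kappa\alpha)(f) \le \beta(g)$.

		\item[\ref{it:c}]
		If $s \le s'$, then $\kappa_s \sqsubseteq \kappa_{s'}$ by~\ref{it:a}, and hence also $\kappa_s \cv \kappa_{s'}$.
		If $s \not\le s'$, then every $p' \sqsubseteq \kappa_{s'}$ vanishes on $j(\{s\} \times K)$, again by Theorem~\ref{thm:forest}\ref{it:desc} and~\eqref{eq:descendant}.
		So $\dtv(\kappa_s,p') = 1$ for all these $p'$, and Proposition~\ref{prop:duality} shows that $\kappa_s \cv \kappa_{s'}$ fails. \qedhere
	\end{enumerate}
\end{proof}

\subsection{Consequences for the Two Orders}

The first consequence answers the question from the introduction.

\begin{corollary}
	For a binary relation $R$ on a standard Borel space $S$, the following are equivalent:
	\begin{enumerate}
		\item $R$ is an analytic preorder.
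		\item There are an algebra $A$ and a Borel injection $s \mapsto p_s$ of $S$ into $PA$ such that $s \mathrel{R} s'$ holds if and only if $p_s \sqsubseteq p_{s'}$.
	\end{enumerate}
	The same is true with $\cv$ in place of $\sqsubseteq$.
\end{corollary}
\begin{proof}
	Both $\sqsubseteq$ and $\cv$ are analytic preorders, and hence so are their preimages under Borel maps.
	The converse is Theorem~\ref{thm:main}\ref{it:c}.
\end{proof}

An analytic equivalence relation is called \emph{complete} if every analytic equivalence relation on a standard Borel space is its preimage under some Borel map~\cite{lr}.

\begin{corollary}\label{cor:failures}
	The algebra $A$ of Theorem~\ref{thm:main} has the following properties.
	\begin{enumerate}[label=(\roman*)]
		\item\label{it:f1} There are mutually singular distributions $(p_s)_{s \in [0,1]}$ with $p_s \sqsubseteq p_{s'}$ for all $s$ and $s'$.
		\item\label{it:f2} There are distributions with $p \cv q$ and $p \not\sqsubseteq q$.
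		\item\label{it:f3} The relation $p \sqsubseteq q \sqsubseteq p$ is a complete analytic equivalence relation, and neither $\sqsubseteq$ nor $\cv$ is Borel.
	\end{enumerate}
\end{corollary}
\begin{proof}
	For~\ref{it:f1}, use the preorder on $[0,1]$ in which all elements are equivalent.

	For~\ref{it:f2}, we use a familiar example from the theory of couplings.
	On $S = [0,1] \times \{0,1\}$, consider the partial order whose only strict relations are $(x,0) < (y,1)$ for $x < y$.
	Let $\alpha$ and $\beta$ be uniform on $[0,1] \times \{0\}$ and $[0,1] \times \{1\}$ respectively.
	A bounded Borel order-preserving $g$ satisfies $g(x,0) \le g(x+\varepsilon,1)$ for $x \le 1 - \varepsilon$.
	Integrating and letting $\varepsilon \to 0$ gives $\alpha(g) \le \beta(g)$.
	But there is no coupling with $x < y$ almost surely, since $x$ and $y$ have the same mean.
	By Theorem~\ref{thm:main}, we can take $p \coloneqq \kappa\alpha$ and $q \coloneqq \kappa\beta$.

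	For~\ref{it:f3}, apply Theorem~\ref{thm:main}\ref{it:c} to analytic equivalence relations.
	Some of these are not Borel, such as the one that collapses a non-Borel analytic subset of $[0,1]$ to a point.
\end{proof}

The measures $\kappa_s$ have no atoms.
We finally note that on an affinely separated algebra, the failures in~\ref{it:f1} and~\ref{it:f2} cannot be observed when the dominating distribution is discrete.

\begin{proposition}
	Let $A$ be an affinely separated algebra, and let $q \in PA$ be concentrated on a countable set.
	Then $p \cv q$ implies $p \sqsubseteq q$, and $p \sqsubseteq q \sqsubseteq p$ implies $p = q$.
\end{proposition}
\begin{proof}
	The second claim is a case of Lemma~\ref{lem:antisym}.
	For the first, Proposition~\ref{prop:duality} provides dilations $t^{(n)}$ such that $p_n \coloneqq t^{(n)} q$ converges to $p$ in total variation.
	For each atom $a$ of $q$, we have $t^{(n)}_a \le p_n / q(\{a\})$.
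	So the densities of the $t^{(n)}_a$ with respect to $\sum_k 2^{-k} p_k$ are uniformly integrable.
	By the Dunford--Pettis theorem and a diagonal argument, we may pass to a subsequence and find $t_a \in PA$ with $t^{(n)}_a(f) \to t_a(f)$ for all atoms $a$ and all bounded Borel $f$.
	Taking $f$ affine shows that $e(t_a) = a$.
	With $t_a \coloneqq \delta_a$ at all other points, $t$ is thus a dilation, and $tq = p$ by dominated convergence.
\end{proof}

\end{document}
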